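\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\node}{\mathcal{N}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\Db}{\bar D}
\newcommand{\tr}{^{\top}}

\title{Minimax Recovery of Networks in Cut Norm\\ from Node Samples with an Unknown Positive Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A node-centered survey of an undirected network records every dyad that involves a respondent, and no dyad between two non-respondents. When participation depends on the unobserved ties, the data are Not Missing At Random (NMAR), and existing methods rely on a model for the design or for the network. We show that neither model is needed if the average degree is large and the design is positive, meaning that the respondents include an unidentified Bernoulli sample of rate $\rho$. For every network of average degree $d$ and every such design, a closed-form imputation without tuning parameter has relative error $O_\P(1/(\rho\sqrt d))$ in cut norm when $\rho^2d\to\infty$. Over networks with $n$ nodes and average degree at most $d$, where $4\le d\le n$ and $\rho\le1/2$, the normalized minimax risk has exact order $\min\{1,\sqrt{\log(1/\rho)/(\rho d)}\}$, against $\min\{1,1/\sqrt{\rho d}\}$ under uniform sampling. For fixed $\rho$, triangle counts are consistently estimable when triangles far outnumber edges. The variational estimator computed on the imputed network is consistent for Stochastic Block Models with distinct blocks, comparable connection probabilities and diverging degree.

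\medskip
\noindent Sampled network $\cdot$ Missing data $\cdot$ Cut norm $\cdot$ Minimax rate $\cdot$ Stochastic Block Model
\end{abstract}

\section{Introduction}

Social networks are commonly measured by interviews. The members of a population are listed, some of them are interviewed, and each respondent names his or her partners. The adjacency matrix is then known except for the block of dyads between non-respondents. This block is often the largest, and there is seldom a reason to believe that it resembles the others.

\citet{TBC} brought the missing data theory of \citet{Rubin} to this problem for the Stochastic Block Model (SBM). They described NMAR designs in which participation depends on the block or on the degree, derived a variational algorithm for each, and proposed a criterion to choose between them. Their study of a Kenyan seed exchange network shows the remaining difficulty. The design is only known to be node-centered, and three candidate designs lead to noticeably different clusterings.

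We ask what can be learned when the design is left unspecified. For independent observations, a mean is not identified even if all response probabilities are bounded away from zero \citep{AL}, and an NMAR model always has a Missing At Random (MAR) counterpart with the same fit \citep{Mol}. Undirected networks behave differently, because a tie can be reported from either end. We prove that a lower bound on participation suffices to recover the whole network in cut norm once the average degree is large. The network is an arbitrary fixed graph, and it may be very sparse.

\paragraph*{Our contributions.}
Section~\ref{sec:frame} defines $\rho$-positive designs: the sample must contain a Bernoulli sample of rate $\rho$, which the statistician cannot identify. The other respondents may be chosen by an adversary who sees the network and this Bernoulli sample. We obtain the following results for these designs.
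\begin{enumerate}
\item[i)] \emph{One imputation serves all designs} (Section~\ref{sec:ridge}). A ridge formula, which uses neither $\rho$ nor the average degree $\Db$, estimates the numbers of edges between all pairs of node sets simultaneously. When $\rho^2\Db\to\infty$, the error is a fraction $O_\P(1/(\rho\sqrt{\Db}))$ of the total number of edges. Given a bound on the maximum degree, the formula is also accurate in operator norm.
\item[ii)] \emph{The exact cost of not knowing the design} (Section~\ref{sec:minimax}). For average degree at most $d$, with $4\le d\le n$ and $\rho\le1/2$, the minimax rate is $1\wedge\sqrt{\log(1/\rho)/(\rho d)}$. Under uniform sampling it is $1\wedge1/\sqrt{\rho d}$. Uniform consistency is possible if and only if $\rho d/\log(1/\rho)\to\infty$. This threshold is unchanged if nodes are known to respond independently.
\item[iii)] \emph{Inference on the structure of the network} (Section~\ref{sec:appli}). We estimate motif counts, which the cut norm does not control in sparse graphs. For fixed known $\rho$, the triangle count is consistently estimated whenever the number of triangles per edge diverges. For fixed $\rho$, we also prove that the maximizer of the variational criterion of the imputed network is consistent in an SBM with distinct blocks, comparable connection probabilities and degree diverging at any speed.
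\end{enumerate}

\paragraph*{Related works.}
Likelihood inference under ignorable network designs is developed by \citet{HG}. \citet{MT} prove consistency and asymptotic normality for the SBM under uniform sampling of dyads, and point out that NMAR designs have required one procedure each. For node samples, \citet{WLZ} and \citet{CL} impute the missing block by low-rank methods. \citet{SZ} replace low rank by a smooth graphon with finite-dimensional latent variables, and allow sampling to depend on node characteristics. \citet{ADSS} treat NMAR matrix completion under a low-rank model. Such models give entrywise guarantees on connection probabilities, which have no analogue for an arbitrary graph. Model-free estimators of motif counts are given by \citet{GSB} and \citet{KW}, with inclusion probabilities known at least up to a factor. We know of no earlier published recovery result that dispenses with both the network model and the sampling model.

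Several of our tools are classical. The imputation is a regularized Nystr\"om formula \citep{WS}, close to the synthetic control regressions of \citet{ADSS}. Our operator norm bound adapts the ridge leverage score argument \citep{MM}. For indefinite matrices whose columns are drawn from a known distribution, bounds in that norm are due to \citet{BMR}. The effect of uniform node sampling on cuts is studied by \citet{FS}, \citet{RV} and \citet{BHHS}, and the contraction principle is a standard tool for sampling $\ell_1$ norms \citep{CP}. Positivity is the node analogue of the semi-random observation model of \citet{CG}. Finally, the reports of respondents on non-respondents play the role of the instrument of \citet{DH}, although we assume no exclusion or completeness condition.

\section{Statistical framework}\label{sec:frame}

\subsection{Networks and cut norm}

Let $\node=\{1,\dots,n\}$ be a known set of nodes. A network is a symmetric matrix $Y\in\{0,1\}^{n\times n}$ with zero diagonal. Its degrees are $D_i=\sum_jY_{ij}$ and their average is $\Db$. Unless stated otherwise, $Y$ is fixed and the randomness comes from the sampling. Errors are measured by
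\[
\cut{A}=\max_{x,y\in[-1,1]^n}y\tr Ax=\max_{x\in\{-1,1\}^n}\|Ax\|_1 .
\]
This is within a factor $4$ of the cut norm $\max_{I,J}|\sum_{i\in I,j\in J}A_{ij}|$ of \citet{FK}, and we give it the same name. Since $\cut Y=n\Db$, the relative error of an estimator $\hat Y$ is $\cut{\hat Y-Y}/(n\Db)$. It bounds the relative $\ell_1$ error on the degree sequence. It also controls the edge counts between the groups of any clustering, including one chosen from the data.

We write $\one$ for the vector of ones, $\circ$ for the entrywise product and $a\wedge b=\min(a,b)$. A vector indexed by a subset of $\node$ is extended by zeros.

\subsection{Sampled data}

Let $S\subset\node$ be the set of respondents and $U=\node\setminus S$. The data consist of $S$ and the rows of $Y$ indexed by $S$. By symmetry, only the block $Y_{UU}$ is missing. The \emph{design} is the distribution of $S$, and it may depend on $Y$ in any way.

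\begin{definition}[Positive design]
Let $\rho\in(0,1]$. A design is $\rho$-positive if $S$ can be coupled with a set $T\subset S$ that contains each node independently with probability $\rho$.
\end{definition}

The set $T$ is not observed. If the network is random, with latent variables $Z$, the condition is understood given $(Y,Z)$.

\subsection{Sampling design examples}

\begin{definition}[Independent and star sampling]
A design is independent with floor $\rho$ if nodes respond independently, with arbitrary probabilities $\rho_i\in[\rho,1]$. Star sampling is the case where $\rho_i=\rho$ for all $i$.
\end{definition}

We denote by $\mathcal S_\rho\subset\mathcal I_\rho\subset\mathcal P_\rho$ the classes of star, independent and positive designs. Star sampling is Missing Completely At Random (MCAR). Class sampling, where $\rho_i$ depends on the block of $i$, and star degree sampling, where $\rho_i=\mathrm{logistic}(a+bD_i)$, are the two node-centered NMAR designs of \citet{TBC}. Both are independent with floor $\min_i\rho_i$.

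Any enlargement of a positive sample is positive. This covers snowball sampling started from a star sample, and follow-up interviews decided by any rule. A design is also positive if nodes are approached in turn and each responds with probability at least $\rho$ given the earlier decisions. To see this, generate the decisions from independent uniform variables, and let $T$ be the set of nodes whose variable is at most $\rho$.

\paragraph*{Limits of identifiability.}
Without positivity, a clique on nodes that never respond cannot be told from an empty graph. It also matters that the design is node-centered. Suppose that dyads are independent with edge probability $p$, and that edges and non-edges are observed with probabilities $r_1$ and $r_0$, as in double standard sampling. The values $(p,r_1,r_0)=(1/3,1,1/2)$ and $(2/3,1/2,1)$ give the same distribution of the data. The same numbers, applied to rows that are either full or empty, rule out directed networks in which only outgoing ties are reported.

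\section{Imputation under an unknown design}\label{sec:ridge}

To predict $Yx$ for a vector $x$ supported on $U$, we look for a vector $w$ supported on $S$ such that $Yw$ and $Yx$ are close on $S$. The prediction is $Yw$, which is observed. We must show that such a $w$ exists, and that closeness on $S$ implies closeness on $U$. Because $Y$ is symmetric, these two statements are dual to each other.

\subsection{A sampling inequality and its dual}

Let $\lambda_i=1_{\{i\in T\}}/\rho$. For a bounded set $V\subset\R^n$ containing $0$, define
\[
\Delta_\lambda(V)=\sup_{v\in V}\sum_i(1-\lambda_i)|v_i|,
\]
so that
\begin{equation}\label{eq:transfer}
\|v\|_1\le\sum_i\lambda_i|v_i|+\Delta_\lambda(V)\qquad\text{for all }v\in V.
\end{equation}
Let $\varepsilon$ be a vector of independent uniform signs, independent of $\lambda$.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item[i)] For $r\in\{1,2\}$, we have $\E\,\Delta_\lambda(V)^r\le2^r\,\E\big(\sup_{v\in V}\langle v,\varepsilon\circ\lambda\rangle\big)^r$.
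\item[ii)] Let $K\subset\R^n$ be convex and compact with $0\in K$, and let $YK=\{Yz:z\in K\}$. For every $x\in[-1,1]^n$ there is a vector $w$ with $|w_i|\le\lambda_i$ for all $i$ and
\[
\max_{z\in K}z\tr Y(x-w)\le\Delta_\lambda(YK).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda'$ be an independent copy of $\lambda$. Since $\E\lambda'_i=1$, Jensen's inequality, the symmetry of $\lambda_i'-\lambda_i$ and Minkowski's inequality give
\[
\E\,\Delta_\lambda(V)^r\le\E\Big(\sup_{v\in V}\sum_i\varepsilon_i(\lambda_i'-\lambda_i)|v_i|\Big)^r\le2^r\,\E\Big(\sup_{v\in V}\sum_i\varepsilon_i|\lambda_iv_i|\Big)^r .
\]
The contraction principle \citep[Theorem 11.6]{BLM} states that
\[
\E\,\Psi\Big(\sup_t\sum_i\varepsilon_i\varphi(t_i)\Big)\le\E\,\Psi\Big(\sup_t\sum_i\varepsilon_it_i\Big)
\]
when $t$ ranges over a bounded set, $\Psi$ is convex and nondecreasing, and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$. Applying it given $\lambda$ with $\varphi=|\cdot|$ proves i).

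For ii), the minimax theorem and $Y=Y\tr$ give
\[
\min_{|w|\le\lambda}\max_{z\in K}z\tr Y(x-w)=\max_{z\in K}\Big(\langle Yz,x\rangle-\sum_i\lambda_i|(Yz)_i|\Big)\le\Delta_\lambda(YK).\qedhere
\]
\end{proof}

For $V=YK$, the supremum in i) equals $\sup_{z\in K}\langle z,\zeta\rangle$, where
\begin{equation}\label{eq:zeta}
\zeta=Y(\varepsilon\circ\lambda),\qquad\E\,\zeta_j^2=D_j/\rho .
\end{equation}

\subsection{Ridge imputation}

\begin{algo}\label{algo}
For $\kappa>0$, let $\hat Y^\kappa$ agree with $Y$ outside $U\times U$, and set
\[
\hat Y^\kappa_{UU}=Y_{US}\,(Y_{SS}^2+\kappa I)^{-1}\,Y_{SS}\,Y_{SU}.
\]
Let $m(\kappa)=\one\tr\hat Y^\kappa\one/n$ be the imputed average degree. Let $\hat\kappa$ be the largest $\kappa\in\{1,2,4,\dots\}$ such that $\kappa\le n$ and $m(\kappa)\ge\kappa$, with $\hat\kappa=1$ if there is none. Return $\hat Y=\hat Y^{\hat\kappa}$.
\end{algo}

The output is a real symmetric matrix. All values of $\kappa$ are handled by one eigendecomposition of $Y_{SS}$.

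\begin{thm}\label{thm:ridge}
Let $Y$ be any network with $\Db>0$, sampled by any $\rho$-positive design.
\begin{enumerate}
\item[i)] For every $\kappa>0$, we have $\E\cut{\hat Y^\kappa-Y}\le\dfrac{8n}{\rho}\max\big(\sqrt\kappa,\Db/\sqrt\kappa\big)$.
\item[ii)] For every $t\in(0,1/2]$, the output of Algorithm~\ref{algo} satisfies
\[
\P\big(\cut{\hat Y-Y}>t\cut Y\big)\le\frac{16}{t\rho\sqrt{\Db}} .
\]
\item[iii)] If $\max_iD_i\le D$ and $\kappa=8D\log n$, then $\|\hat Y^\kappa-Y\|_{\rm op}\le7\sqrt{D\log n}/\rho$ with probability at least $1-1/n$.
\end{enumerate}
\end{thm}

\begin{proof}
The error matrix is supported on $U\times U$, so it suffices to apply it to vectors $x$ supported on $U$. The vector $\hat w=(Y_{SS}^2+\kappa I)^{-1}Y_{SS}Y_{SU}x_U$ minimizes
\[
\Phi(w)=\|(Y(x-w))_S\|_2^2+\kappa\|w\|_2^2
\]
over $w\in\R^S$. With $u=x-\hat w$, we have $(Y-\hat Y^\kappa)x=(Yu)_U$.

\emph{Part i).} Let $x\in[-1,1]^U$. Let $K$ be the Euclidean unit ball, $\Delta=\Delta_\lambda(YK)$ and $a=\|\lambda\|_2$. Lemma~\ref{lem:key}.ii) provides $w$ supported on $T\subset S$ with $\|w\|_2\le a$ and $\|Y(x-w)\|_2\le\Delta$. Hence $\Phi(\hat w)\le\Delta^2+\kappa a^2$. By \eqref{eq:transfer}, homogeneity and two applications of the Cauchy--Schwarz inequality,
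\begin{align*}
\|Yu\|_1&\le a\|(Yu)_S\|_2+\Delta\|\hat w\|_2+\Delta\sqrt n\\
&\le\sqrt{a^2+\Delta^2/\kappa}\,\sqrt{\Phi(\hat w)}+\Delta\sqrt n
\le\frac{3\Delta^2}{2\sqrt\kappa}+\Big(a^2+\frac n2\Big)\sqrt\kappa .
\end{align*}
Therefore, simultaneously for all $\kappa>0$,
\begin{equation}\label{eq:W}
\cut{\hat Y^\kappa-Y}\le W\max\big(\sqrt\kappa,\Db/\sqrt\kappa\big),\qquad W=\frac{3\Delta^2}{2\Db}+a^2+\frac n2 .
\end{equation}
Lemma~\ref{lem:key}.i) and \eqref{eq:zeta} give $\E\Delta^2\le4n\Db/\rho$. As $\E a^2=n/\rho$, we get $\E W\le8n/\rho$.

\emph{Part ii).} We may assume $\Db\ge2$, since otherwise the bound exceeds one. Put $\delta=W/(n\sqrt{\Db})$. By \eqref{eq:W},
\[
|m(\kappa)-\Db|\le\frac{\cut{\hat Y^\kappa-Y}}{n}\le\delta\Db\max\Big(\sqrt{\kappa/\Db},\sqrt{\Db/\kappa}\Big).
\]
Suppose that $\delta\le t/2\le1/4$. For $\kappa\ge2\Db$ we get $m(\kappa)\le\kappa/2+\kappa/4<\kappa$. For the power of two in $(\Db/4,\Db/2]$ we get $m(\kappa)\ge\Db/2\ge\kappa$. Thus $\hat\kappa\in(\Db/4,2\Db)$, and the relative error is at most $2\delta\le t$. Markov's inequality bounds $\P(\delta>t/2)$ as claimed.

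\emph{Part iii).} We use the matrix Chernoff bound \citep{Tropp}: if independent positive semidefinite $n\times n$ matrices have norms at most $R$ and their sum has expectation $I$, then this sum is $\succeq I/2$ with probability at least $1-ne^{-1/(8R)}$.

Let $y_i$ be the columns of $Y$ and $\Sigma=\rho Y^2+2\kappa I$. Apply the bound to the matrices $1_{\{i\in T\}}\Sigma^{-1/2}y_iy_i\tr\Sigma^{-1/2}$, together with $2\kappa\Sigma^{-1}$ divided into sufficiently many equal terms. We can take $R=D/(2\kappa)$. Since $T\subset S$, with probability at least $1-1/n$,
\begin{equation}\label{eq:psd}
Y^2\preceq\frac2\rho\Sigma_S,\qquad\Sigma_S=\sum_{i\in S}y_iy_i\tr+\kappa I .
\end{equation}
On this event, for every $x\in\R^U$,
\[
\Phi(\hat w)\le\min_{w\in\R^S}\big\{\|Y(x-w)\|_2^2+\kappa\|w\|_2^2\big\}=\kappa\,x\tr Y\Sigma_S^{-1}Yx\le\frac{2\kappa}\rho\|x\|_2^2 .
\]
Using \eqref{eq:psd} again, $\|Yu\|_2^2\le(2/\rho)\big(\Phi(\hat w)+\kappa\|x\|_2^2\big)\le6\kappa\rho^{-2}\|x\|_2^2$.
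\end{proof}

A uniform floor is not needed in i) and ii). If $T$ contains each node $i$ independently with probability $\rho_i>0$, take $\lambda_i=1_{\{i\in T\}}/\rho_i$. The same proof applies, with $1/\rho$ replaced by the larger of $n^{-1}\sum_i1/\rho_i$ and $(n\Db)^{-1}\sum_iD_i/\rho_i$.

\section{Minimax rates}\label{sec:minimax}

Let $\mathcal G$ be the set of networks on $n$ nodes with $\Db\le d$. For a class $\mathcal C$ of designs, define
\[
\mathcal R(\mathcal C)=\inf_{\tilde Y}\ \sup_{Y\in\mathcal G}\ \sup_{\text{design in }\mathcal C}\ \frac{\E\cut{\tilde Y-Y}}{nd}.
\]
The estimators may be randomized and may use $n$, $d$ and $\rho$.

\begin{thm}\label{thm:minimax}
Let $4\le d\le n$, $0<\rho\le1/2$ and $L=\log(1/\rho)$. Then, up to universal constants,
\[
\mathcal R(\mathcal S_\rho)\asymp1\wedge\frac1{\sqrt{\rho d}},\qquad
\mathcal R(\mathcal P_\rho)\asymp1\wedge\sqrt{\frac L{\rho d}},\qquad
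\mathcal R(\mathcal I_\rho)\gtrsim1\wedge\frac L{\rho d}.
\]
In particular, each of $\mathcal R(\mathcal I_\rho)$ and $\mathcal R(\mathcal P_\rho)$ tends to zero if and only if $\rho d/L\to\infty$.
\end{thm}

For fixed $\rho$, the ridge imputation with $\kappa=d$ is therefore rate optimal. To obtain the sharp dependence on $\rho$, we replace the ridge regression by a linear program.

The rest of this section proves Theorem~\ref{thm:minimax}. The zero estimator has risk at most one. For the other upper bounds we construct from the data, for each $x\in[-1,1]^n$, a vector $\hat w(x)$ supported on $S$. We then let $\tilde Y$ minimize $\max_{x\in\{-1,1\}^n}\|Xx-Y\hat w(x)\|_1$ over $X\in\mathcal G$. Since $Y$ is a candidate,
\begin{equation}\label{eq:assemble}
\cut{\tilde Y-Y}\le2nd\ \wedge\ 2\max_x\|Y(x-\hat w(x))\|_1 .
\end{equation}
Each product $Y\hat w(x)$ is computable in polynomial time. We make no such claim for $\tilde Y$.

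\subsection{MCAR condition}

\paragraph*{Upper bound.}
By an auxiliary randomization, write $S$ as the union of two independent, observed star samples of rate $\rho'=1-\sqrt{1-\rho}\ge\rho/2$. Let $\lambda$ and $\mu$ be their indicators divided by $\rho'$. For $b\in\R_+^n$ put $K(b)=\{z:|z_i|\le b_i\text{ for all }i\}$.

Let $\hat w(x)$ minimize $\sum_i\mu_i|(Y(x-w))_i|$ over $w\in K(\lambda)$. By Lemma~\ref{lem:key}.ii), the minimum is at most $\Delta_\lambda(YK(\mu))$. Hence \eqref{eq:transfer} gives, for all $x$,
\[
\|Y(x-\hat w(x))\|_1\le\Delta_\lambda(YK(\mu))+\Delta_\mu(YK(\one+\lambda)).
\]
Apply Lemma~\ref{lem:key}.i) given $\mu$ to the first term, and given $\lambda$ to the second. By \eqref{eq:zeta}, the expectation of the right-hand side is at most $(2+4)\sum_j\sqrt{D_j/\rho'}\le6n\sqrt{2d/\rho}$. Then \eqref{eq:assemble} yields $\mathcal R(\mathcal S_\rho)\le17/\sqrt{\rho d}$.

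\paragraph*{Lower bound.}
Fix a set $B$ of $k=\lfloor d/2\rfloor$ nodes and let $\eta=1\wedge(\rho d)^{-1/2}$. Each node $i\notin B$ independently chooses one of the probabilities $1/2$ and $(1-\eta)/2$ by a fair coin. It is then joined to each node of $B$ independently with that probability. There are no other edges, so $Y\in\mathcal G$. The loss of an estimator $\tilde Y$ is at least $\sum_{i\notin B}|(\tilde Y\one)_i-D_i|$.

Fix $i\notin B$. Condition on a sample $S\not\ni i$ and on the dyads that do not involve $i$, and couple the two versions of row $i$ as follows. The Kullback--Leibler divergence per dyad is at most $\eta^2$. By Pinsker's inequality, the observed parts can be made equal with probability at least $1-\eta\sqrt{|B\cap S|/2}$. Independently, couple the missing parts monotonically, so that their sums differ on average by $\eta|B\setminus S|/2$.

When the observed parts agree, so do the estimates. The Bayes risk for $D_i$ is therefore at least
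\[
\frac{(1-\rho)\eta}{4}\,\E\Big[|B\setminus S|\Big(1-\eta\sqrt{|B\cap S|/2}\Big)\Big]
\ge\frac{(1-\rho)^2\eta k}{4}\Big(1-\eta\sqrt{\rho k/2}\Big)\ge\frac{\eta k}{32}.
\]
For the first inequality, write $|B\setminus S|=\sum_{j\in B}1_{\{j\notin S\}}$ and apply Jensen's inequality given $j\notin S$. There are at least $n/2$ nodes outside $B$, and $k\ge d/4$. Hence $\mathcal R(\mathcal S_\rho)\ge\eta/256$.

\subsection{NMAR condition: upper bound}

We may assume $s=\sqrt{L/(\rho d)}\le1$. Consider the symmetric convex set
\[
K=\Big\{z:\ \|z\|_\infty\le1/\rho,\ \ \sum_j(D_j+d)|z_j|\le4nd\Big\},
\]
which contains $[-1,1]^n$. Its subset $K_S$ of vectors supported on $S$ is known, because the degrees of respondents are observed. Define
\[
\hat w(x)\in\operatorname*{argmin}_{w\in K_S}\ \max_{z\in K_S}\ z\tr Y(x-w).
\]

The variable $\sum_j(D_j+d)\lambda_j$ has mean at most $2nd$ and variance at most $4n^2d/\rho$. Thus $\lambda\in K_S$ except on an event of probability at most $1/(\rho d)$.

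Suppose that $\lambda\in K_S$, and put $\Delta=\Delta_\lambda(YK)$ and $u=x-\hat w(x)\in2K$. The vector given by Lemma~\ref{lem:key}.ii) belongs to $K_S$, so $\max_{z\in K_S}z\tr Yu\le\Delta$. Taking $z=\lambda\circ\mathrm{sign}(Yu)$ gives $\sum_i\lambda_i|(Yu)_i|\le\Delta$. Then \eqref{eq:transfer} gives $\|Yu\|_1\le3\Delta$, for all $x$.

It remains to bound $\E\Delta$. Since $s\le1$,
\[
\E\,e^{\pm s\rho\zeta_j}=\big(1+\rho(\cosh s-1)\big)^{D_j}\le e^{\rho D_js^2}.
\]
Let $t_j=s(D_j+d)$. The inequality $v_+\le e^{av-1}/a$, with $a=s\rho$, gives
\[
\E(|\zeta_j|-t_j)_+\le\frac2{es\rho}\,e^{-\rho ds^2}=\frac2{es}\le\frac1s .
\]
For $z\in K$ we have $\langle z,\zeta\rangle\le\sum_jt_j|z_j|+\rho^{-1}\sum_j(|\zeta_j|-t_j)_+$. Consequently
\[
\E\sup_{z\in K}\langle z,\zeta\rangle\le4nds+\frac n{\rho s}=nds\Big(4+\frac1L\Big)\le6nds .
\]
By Lemma~\ref{lem:key}.i), $\E\Delta\le12nds$. Finally \eqref{eq:assemble} gives $\mathcal R(\mathcal P_\rho)\le72s+2/(\rho d)\le75s$.

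\subsection{NMAR condition: lower bound}

If $\rho>1/400$, then $L\le6$ and both remaining bounds follow from the MCAR case. Assume $\rho\le1/400$. We construct two networks that produce exactly the same data, under two positive designs. The designs disagree on which respondents are representative of the non-respondents. Let
\[
0<\eta\le1\wedge\sqrt{L/(\rho d)},\qquad p_0=\frac d{100n},\qquad p_1=(1-\eta)p_0,
\]
and let $g(1)=p_1/p_0$ and $g(0)=(1-p_1)/(1-p_0)$.

\paragraph*{The first network.}
Let $M$ contain each node independently with probability $1/2$. Let $T$ be a star sample of rate $\rho$, and let $\xi_{ij}=\xi_{ji}$, $i\ne j$, be uniform on $[0,1]$, all independent. Set $Y_{ij}=1_{\{\xi_{ij}\le p_1\}}$ if $i,j\in M$, and $Y_{ij}=1_{\{\xi_{ij}\le p_0\}}$ otherwise.

We build a list $v_1,v_2,\dots$ of nodes of $M$. At time $t\ge0$, an unlisted node $j\in M$ is \emph{flagged} if $j\in T$, or if
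\[
\prod_{r\le t'}g(Y_{jv_r})>1/\rho\quad\text{for some }t'\le t .
\]
Then $v_{t+1}$ is the smallest flagged unlisted node, and the procedure stops if there is none. Let $C$ be the set of listed nodes, $U=M\setminus C$ and $S=\node\setminus U$. Since $T\subset S$ and $T$ is independent of $Y$, the law of $S$ given $Y$ belongs to $\mathcal P_\rho$.

\paragraph*{The second network.}
Let $Y'$ agree with $Y$ outside $U\times U$, and set $Y'_{ij}=1_{\{\xi_{ij}\le p_0\}}$ for distinct $i,j\in U$. The pairs $(Y,S)$ and $(Y',S)$ give the same data.

\begin{lemma}\label{lem:decoy}
There is a random set $H$ such that, given $(Y',H)$, the set $S$ contains all nodes outside $H$, and each node of $H$ independently with probability $\rho$.
\end{lemma}

\begin{proof}
Condition on the final list $(v_1,\dots,v_t)$, on $T\cap C$ and on $Y_{CC}$. For $j\notin C$ put $y_j=(Y_{jv_r})_{r\le t}$. Let $G\subset\{0,1\}^t$ be the set of sequences $y$ whose partial products $\prod_{r\le t'}g(y_r)$ are all at most $1/\rho$.

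A flagged node remains flagged until it is listed, so no node outside $C$ was ever flagged. Conversely, if no node outside $C$ is flagged along this list, the run is determined by the variables inside $C$. The conditioning event is thus the intersection of an event on the variables inside $C$ with the events
\[
\{j\notin M\}\cup\{j\in M\setminus T,\ y_j\in G\},\qquad j\notin C .
\]
These events involve disjoint sets of independent variables, and none involves $\xi_{ij}$ with $i,j\notin C$.

Let $P_0$ and $P_1$ be the laws of $t$ independent Bernoulli variables with parameters $p_0$ and $p_1$. Conditionally, the pairs $(1_{\{j\in M\}},y_j)$, $j\notin C$, are independent, and for a normalizing constant $c$,
\[
\P(j\in U,\ y_j=y)=c(1-\rho)P_1(y)1_G(y),\qquad\P(j\notin M,\ y_j=y)=cP_0(y).
\]
Declare each $j\notin M$ a \emph{decoy}, independently, with probability $\rho\,1_G(y_j)P_1(y_j)/P_0(y_j)$. This number is at most one by the definition of $G$. Then
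\[
\P(j\text{ is a decoy},\ y_j=y)=c\rho P_1(y)1_G(y).
\]

Let $H$ consist of $U$ and the decoys. Condition further on $H$, on all $y_j$ and on $(\xi_{ij})_{i,j\notin C}$. By the last two displays, the nodes of $H$ are decoys independently with probability $\rho$. The conditioning variables determine $Y'$, since $Y'_{ij}=1_{\{\xi_{ij}\le p_0\}}$ for all distinct $i,j\notin C$. As $S$ consists of $\node\setminus H$ and the decoys, the lemma follows.
\end{proof}

\paragraph*{The list is short.}
Put $t_0=\lfloor20\rho n\rfloor\le n/20$, and condition on $M$ and $T$. While a node $j\in M$ is unlisted, each new variable $Y_{jv_r}$ is Bernoulli with parameter $p_1$ given the past, because the procedure reads a dyad only after one of its ends is listed. Extend this sequence by independent copies once $j$ is listed or the procedure stops.

Write $\E_0$ and $\E_1$ for expectations under the two Bernoulli laws. We have $\E_0g=1$, $|g-1|\le1$ and $\E_0(g-1)^2=\eta^2p_0/(1-p_0)$. Hence
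\[
1\le\E_1g^2=\E_0g^3\le1+4\,\E_0(g-1)^2\le1+5\eta^2p_0 .
\]
By Doob's inequality for the squared product, the product attached to $j$ exceeds $1/\rho$ by time $t_0$ with probability at most
\[
\rho^2e^{5\eta^2p_0t_0}\le\rho^2e^{\eta^2\rho d}\le\rho .
\]
Unconditionally, a given node is therefore flagged by time $t_0$ with probability at most $(\rho+\rho)/2=\rho$. If $|C|>t_0$, then at least $t_0+1>20\rho n$ nodes are flagged by that time. Markov's inequality gives $\P(|C|>t_0)\le1/20$.

\paragraph*{The two networks are far apart.}
Let $\Gamma$ be the network with entries $1_{\{\xi_{ij}\le p_0\}}$, so that $Y\le Y'\le\Gamma$ entrywise. On the event $\Omega=\{\Gamma\in\mathcal G,\ |C|\le t_0\}$, both $Y$ and $Y'$ belong to $\mathcal G$. An estimator returns the same matrix for both. By Lemma~\ref{lem:decoy} and the triangle inequality,
\begin{equation}\label{eq:two}
2nd\,\mathcal R(\mathcal P_\rho)\ge\E\big[1_\Omega\,\one\tr(Y'-Y)\one\big]=\sum_{i\ne j}\P\big(i,j\in U,\ p_1<\xi_{ij}\le p_0,\ \Omega\big).
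\end{equation}

Let $\Omega_{ij}$ be the event that $i,j\in U$, that $|C|\le t_0$, and that the entries of $\Gamma$ other than $\Gamma_{ij}$ and $\Gamma_{ji}$ sum to at most $nd-2$. This event is contained in $\Omega$. It does not depend on $\xi_{ij}$, which is not read unless $i$ or $j$ is listed. Its last condition fails with probability at most $(nd/100)/(nd-2)\le1/50$. When $|C|\le t_0$, at most $2(n-1)t_0\le n(n-1)/10$ ordered pairs meet $C$. Therefore
\[
\sum_{i\ne j}\P(\Omega_{ij})\ge n(n-1)\Big(\frac14-\frac1{20}-\frac1{50}-\frac1{10}\Big)=\frac{2}{25}\,n(n-1).
\]
The right-hand side of \eqref{eq:two} is at least $\eta p_0$ times this sum. Hence $\mathcal R(\mathcal P_\rho)\ge3\cdot10^{-4}\eta$, and we take $\eta=1\wedge\sqrt{L/(\rho d)}$.

\paragraph*{Independent designs.}
Now take the smaller value $\eta=1\wedge L/(\rho d)$. Since $g\le1+2\eta p_0$, a product of at most $t_0$ factors is at most $e^{2\eta p_0t_0}\le1/\rho$. On $\Omega$, only nodes of $T$ are then flagged, and $S$ coincides with $S_0=T\cup(\node\setminus M)$. Given $(Y,M)$, the law of $S_0$ belongs to $\mathcal I_\rho$. So does the design of Lemma~\ref{lem:decoy}. Thus \eqref{eq:two} holds with $\mathcal I_\rho$ in place of $\mathcal P_\rho$, and $\mathcal R(\mathcal I_\rho)\ge3\cdot10^{-4}\eta$. This completes the proof of Theorem~\ref{thm:minimax}.\qed

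\section{Inference on the structure of the network}\label{sec:appli}

\subsection{Motif counts}

Sparse graphs that are close in cut norm can have very different numbers of triangles, so motifs need their own estimator. Let $F$ be a simple graph on $\{1,\dots,k\}$, with $k\ge2$. Define
\[
A_{i_1\dots i_k}=\prod_{\{a,b\}\in F}Y_{i_ai_b},
\]
and write $A(y_1,\dots,y_k)$ for the associated multilinear form. The number of homomorphisms from $F$ to $Y$ is $N_F=A(\one,\dots,\one)$. Put $N_F^-=\max_aN_{F-a}$, where $F-a$ is $F$ with vertex $a$ deleted.

An entry of $A$ is observed whenever at most one of its $k$ indices lies in $U$. For $j\in\node^{k-1}$, let $A_a(u;j)$ be the value of the form with $u$ in position $a$ and the basis vectors indexed by $j$ in the other positions. Define, by linear programming,
\[
\hat w_a\in\operatorname*{argmin}_{w\in[0,1/\rho]^S}\sum_{j\in S^{k-1}}|A_a(w-\one;j)|,\qquad\hat N_F=A(\hat w_1,\dots,\hat w_{k-1},\one).
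\]
Both formulas involve only observed entries.

\begin{thm}\label{thm:motif}
For every network with $N_F>0$ and every $\rho$-positive design,
\[
\E\,\frac{|\hat N_F-N_F|}{N_F}\le2k^2\rho^{5/2-2k}\sqrt{N_F^-/N_F}.
\]
\end{thm}

For the triangle, $N_F/N_F^-$ is the average number of triangles containing an edge. For fixed $\rho$, the estimator is consistent as soon as this number diverges.

\begin{proof}
Put $h=\sqrt{N_FN_F^-/\rho}$. For a given $a$, the numbers $c_j=A_a(\one;j)$ sum to $N_F$, and at most $N_F^-$ of them are nonzero. The entries of $A$ are $0$ or $1$. So, for $u=\lambda-\one$ and for $u=\varepsilon\circ\lambda$,
\begin{equation}\label{eq:h}
\E\sum_{j\in\node^{k-1}}|A_a(u;j)|\le\sum_j\sqrt{c_j/\rho}\le h .
\end{equation}
Let $V_a$ be the set of vectors obtained by leaving position $a$ free and inserting vectors of $[-1,1]^n$ in the other positions. By Lemma~\ref{lem:key}.i) and \eqref{eq:h}, $\E\Delta_\lambda(V_a)\le2h$.

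Fix $a$ and $u=\hat w_a-\one$, so that $\|u\|_\infty\le1/\rho$. Denote the other positions by $b_1,\dots,b_{k-1}$. Let $\Theta_r$ be the maximum absolute value of the form with $u$ in position $a$ and vectors of $[-1,1]^n$ elsewhere, those in positions $b_1,\dots,b_r$ being supported on $S$.

For $r\le k-2$, maximizing over position $b_{r+1}$ produces $\|v\|_1$ for a vector $v$ with $\rho v\in V_{b_{r+1}}$. By \eqref{eq:transfer},
\[
\Theta_r\le\rho^{-1}\big(\Theta_{r+1}+\Delta_\lambda(V_{b_{r+1}})\big).
\]
Moreover $\Theta_{k-1}$ is at most the value of the program defining $\hat w_a$. Since $\lambda$ is feasible for that program, \eqref{eq:h} gives $\E\Theta_{k-1}\le h$. Hence $\E\Theta_0\le2k\rho^{1-k}h$. Finally,
\[
\hat N_F-N_F=\sum_{a=1}^{k-1}A(\hat w_1,\dots,\hat w_{a-1},\hat w_a-\one,\one,\dots,\one),
\]
and each term is bounded in absolute value by $\rho^{2-k}$ times the corresponding $\Theta_0$.
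\end{proof}

\subsection{Variational inference for the Stochastic Block Model}

Consider an SBM with $Q$ blocks and parameters $\theta=(\alpha,\pi)$, where $\alpha$ is a probability vector and $\pi$ is a symmetric $Q\times Q$ matrix. Let $\tau$ be an $n\times Q$ matrix whose rows are probability vectors. For a symmetric matrix $X$, the variational criterion of \citet{DPR} is
\[
J(\tau,\theta;X)=\sum_{i<j}\sum_{q,\ell}\tau_{iq}\tau_{j\ell}\big[X_{ij}\log\pi_{q\ell}+(1-X_{ij})\log(1-\pi_{q\ell})\big]+\sum_{i,q}\tau_{iq}\log\frac{\alpha_q}{\tau_{iq}} .
\]
We restrict the entries of $\pi$ to $[\gamma/\beta,\beta\gamma]$, where $\beta\ge1$, $\gamma>0$ and $\beta\gamma\le1/2$.

\begin{proposition}\label{prop:J}
For symmetric matrices $X$ and $X'$, there is a number $c$ such that, for all $(\tau,\theta)$,
\[
|J(\tau,\theta;X)-J(\tau,\theta;X')-c|\le Q\log(2\beta)\cut{X-X'} .
\]
\end{proposition}

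\begin{proof}
Any matrix $A$ satisfies $\sum_i|A_{ii}|\le\cut A$, as is seen by averaging $y\tr Ax$ with $x_i=\varepsilon_i$ and $y_i=\varepsilon_i\,\mathrm{sign}(A_{ii})$. The off-diagonal part $E$ of $X-X'$ thus has $\cut E\le2\cut{X-X'}$.

The difference of the criteria is $\frac12\sum_{q,\ell}\mathrm{logit}(\pi_{q\ell})\,\tau_{\cdot q}\tr E\tau_{\cdot\ell}$. Write $\mathrm{logit}(\pi_{q\ell})=\log\gamma+a_{q\ell}$, where $|a_{q\ell}|\le\log(2\beta)$. The first summand contributes $c=\frac12\log(\gamma)\one\tr E\one$. The second contributes $\frac12\sum_q\tau_{\cdot q}\tr E\big(\sum_\ell a_{q\ell}\tau_{\cdot\ell}\big)$, and each vector in parentheses has entries bounded by $\log(2\beta)$.
\end{proof}

With Theorem~\ref{thm:ridge}, this shows that a maximizer of $J(\cdot,\cdot;\hat Y)$ nearly maximizes the criterion of the full network, whether or not the SBM is a correct model. When it is correct, a contrast argument as in \citet{CDP} gives consistency.

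\begin{thm}\label{thm:sbm}
Fix $Q$, $\beta$, a probability vector $\alpha^*$ with positive entries, and a symmetric matrix $B^*$ with distinct rows and entries in $[1/\beta,\beta]$. Let the rows of $Z$ be independent multinomial indicators with parameter $\alpha^*$. Given $Z$, let the dyads be independent with means given by $P=Z\pi^*Z\tr$, where $\pi^*=\gamma B^*$. Let the design be $\rho$-positive given $(Y,Z)$, where $\gamma$ and $\rho$ may depend on $n$ and
\[
\delta_n=\frac1{\rho\sqrt{n\gamma}}\to0 .
\]
Let $(\hat\tau,\hat\alpha,\hat\pi)$ be a global maximizer of $J(\cdot,\cdot;\hat Y)$ over the range above, with $\hat Y$ given by Algorithm~\ref{algo}. Then, up to a permutation of the labels,
\[
\frac1n\sum_{i,q}|\hat\tau_{iq}-Z_{iq}|+\max_q|\hat\alpha_q-\alpha^*_q|+\max_{q,\ell}\Big|\frac{\hat\pi_{q\ell}}{\pi^*_{q\ell}}-1\Big|=O_\P(\delta_n).
\]
\end{thm}

\begin{proof}
Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors give $\cut{Y-P}=O_\P(n\sqrt{n\gamma})$. In particular, $\Db\asymp n\gamma$ with probability tending to one. Theorem~\ref{thm:ridge}.ii), applied given $(Y,Z)$, then yields
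\begin{equation}\label{eq:YP}
\cut{\hat Y-P}=O_\P(\delta_nn^2\gamma).
\end{equation}
By optimality and Proposition~\ref{prop:J}, $J(Z,\theta^*;P)-J(\hat\tau,\hat\theta;P)\le O_\P(\delta_nn^2\gamma)$.

The last sum in $J$ is always nonpositive, and it is $O(n)=O(\delta_nn^2\gamma)$ at $(Z,\theta^*)$. The rest of the difference is $\sum_{i<j}\sum_{q,\ell}\hat\tau_{iq}\hat\tau_{j\ell}\,\mathrm{KL}(P_{ij}\|\hat\pi_{q\ell})$. For Bernoulli laws, $\mathrm{KL}(p\|p')\ge(p-p')^2/(2\max(p,p'))$. Put $\hat B=\hat\pi/\gamma$ and $\omega_{aq}=n^{-1}\sum_iZ_{ia}\hat\tau_{iq}$. After division by $n^2\gamma$, adding the terms $i=j$ costs $O(1/n)$, and we obtain
\begin{equation}\label{eq:conf}
\sum_{a,b,q,\ell}\omega_{aq}\,\omega_{b\ell}\,(B^*_{ab}-\hat B_{q\ell})^2=O_\P(\delta_n).
\end{equation}

Let $\sigma(a)$ maximize $\omega_{aq}$ over $q$. With probability tending to one, $\omega_{a\sigma(a)}\ge\alpha^*_a/(2Q)$ for all $a$. Hence $\hat B_{\sigma(a)\sigma(b)}\to B^*_{ab}$ in probability. As the rows of $B^*$ are distinct, $\sigma$ is a permutation with probability tending to one, and we relabel so that it is the identity.

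For $q\ne a$, choose $b$ with $B^*_{ab}\ne B^*_{qb}$. The term $(a,b,q,b)$ of \eqref{eq:conf} gives $\omega_{aq}=O_\P(\delta_n)$, which is the bound on $\hat\tau$. The bound on $\hat\alpha_q=n^{-1}\sum_i\hat\tau_{iq}$ follows, since $n^{-1/2}\le\delta_n$.

Finally, $\hat\pi_{q\ell}$ is the projection on $[\gamma/\beta,\beta\gamma]$ of
\[
\sum_{i\ne j}\hat\tau_{iq}\hat\tau_{j\ell}\hat Y_{ij}\Big/\sum_{i\ne j}\hat\tau_{iq}\hat\tau_{j\ell}.
\]
By \eqref{eq:YP} and the bound on $\hat\tau$, replacing $\hat Y$ by $P$ and then $\hat\tau$ by $Z$ changes this ratio by $O_\P(\gamma\delta_n)$. After these replacements it equals $\pi^*_{q\ell}$.
\end{proof}

For a fixed floor $\rho$, the same estimator is thus consistent under class sampling, under star degree sampling and under any enlargement of these, with no need to select a design. The theorem concerns the global maximizer. It does not guarantee that the variational EM iterations reach it.

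\section{Conclusion}

For node-centered surveys of undirected networks with large average degree, positivity can replace both a sampling model and a network model. The missing block is recovered in cut norm by a ridge formula. In the minimax sense, an arbitrary positive design costs at most a factor of order $\sqrt{\log(1/\rho)}$ over star sampling, and this factor is attained when $\rho d\ge\log(1/\rho)$.

Some questions remain. For independent designs we have the exact consistency threshold, but our upper and lower bounds on the risk can differ by a factor $\sqrt{\log(1/\rho)}$. We do not know whether a full imputation with the sharp dependence on $\rho$ can be computed in polynomial time. We do not claim that the rates in Theorems~\ref{thm:motif} and~\ref{thm:sbm} are optimal. Finally, when the degree is bounded, Theorem~\ref{thm:minimax} shows that positivity is not enough, and assumptions such as the explicit designs of \citet{TBC} keep their role.

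\end{document}
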